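# DDPMs are faster when the midpoint is not random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoising diffusion randomized midpoint method (DDRaM) of Zhang et al. samples in $\widetilde O(\sqrt d/\varepsilon)$ steps from score estimates that are $L^2$-accurate and Lipschitz. Randomizing the midpoint is the standard remedy for a drift with no further smoothness. We show that here it is a hindrance. If the midpoint is fixed at the center of each step, the same sampler under the same assumptions needs only $\widetilde O(d^{1/4}/\sqrt\varepsilon)$ steps, and it converges in KL divergence to the early-stopped data distribution. This rate is tight for the sampler, while independent random midpoints with nonvanishing relative variance need $\Omega(d^{1/3})$ steps. To our knowledge, this is the first bound below $d^{1/3}$ for any diffusion sampler under an operator-norm Lipschitz condition and $L^2$ score error. The proof shows that an accurate Lipschitz estimator must be close to a smooth solution of Burgers' equation, with dimension-free control of the derivatives.

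## 1 Introduction

Given accurate score estimates, diffusion models can sample any distribution on $\mathbb R^d$ with finite second moment in $\widetilde O(d)$ steps (Benton et al., 2024; Conforti et al., 2025). Smoothness allows fewer. The best known dimension dependence under a Lipschitz condition is $d^{1/3}$, attained by ODE-based samplers with periodic noise injection (Li and Jiao, 2025; Jiao and Li, 2024). For the reverse SDE itself, that is, for DDPMs, Zhang et al. (2025) obtained $\sqrt d$ with their sampler DDRaM.

All three results use the randomized midpoint method of Shen and Lee (2019), and the hypotheses of Zhang et al. seem to demand it. They assume that the estimator is Lipschitz in space. They assume nothing about its second derivatives, its regularity in time, or the smoothness of the true score. A deterministic midpoint rule gains accuracy through a Taylor expansion, and there appears to be nothing to expand. A random midpoint removes the quadrature bias without any expansion. This leads to our question:

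> ***When only the score estimator is Lipschitz, does the midpoint of a DDPM need to be random?***

### 1.1 Contributions

It does not, and removing the randomness improves the rate.

**Theorem 1 (Informal, see Theorem 2).** *Let the data distribution $\pi_0$ have second moment $O(d)$. Suppose the score estimates are $\widetilde O(\varepsilon)$-accurate in $L^2$ and $O((1-e^{-2t})^{-1})$-Lipschitz. Then DDRaM with its midpoints fixed at the centers of the steps outputs, after $\widetilde O(d^{1/4}/\sqrt\varepsilon)$ steps, a law $\hat\pi$ with $\mathsf{KL}(\pi_\delta\,\|\,\hat\pi)\le\varepsilon^2$. Here $\pi_\delta$ is an early-stopped law with $W_2(\pi_\delta,\pi_0)\le\varepsilon$.*

Compared with Zhang et al., the factor $\sqrt d/\varepsilon$ is replaced by its square root, and the dependence on the Lipschitz constant remains linear. The guarantee also refers to $\pi_\delta$ itself, where theirs refers to an auxiliary measure constructed in the proof.

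Proposition 3 shows that the rate is tight for this sampler on every time grid. It also shows that random midpoints need $\Omega(d^{1/3})$ steps. The improvement therefore reflects a difference between the algorithms as well as their analyses.

**On the smoothness assumption.** We add no regularity hypothesis. The missing derivatives come from accuracy: the true score solves a parabolic equation, and a Lipschitz field close to it is also close to a smooth solution of that equation (Lemma 6). This smooth field appears only in the analysis.

### 1.2 Comparison to prior work

**Sublinear diffusion samplers.** The table lists step counts up to logarithms, for second moment $O(d)$ and accuracy $\varepsilon$. The precise meaning of the Lipschitz constant $L$ differs between rows.

| Work | Sampler | Steps |
|---|---|---|
| Li and Jiao (2025) | ODE, random midpoint, noise injection | $Ld^{1/3}\varepsilon^{-2/3}$ |
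| Jiao and Li (2024) | same, with a local condition on the true score | $\min\{d,L^{1/3}d^{2/3},Ld^{1/3}\}\,\varepsilon^{-2/3}$ |
| Zhang et al. (2025) | SDE, random midpoint | $Ld^{1/2}\varepsilon^{-1}$ |
| Chen et al. (2026a) | first-order rejection sampling | $\min\{L^{1/3}d^{2/3},\sqrt{Ld}\}$ |
| This work | SDE, fixed midpoint | $Ld^{1/4}\varepsilon^{-1/2}$ |

Recent samplers reach $\widetilde O(\sqrt d)$ without smoothness when the scores are sufficiently accurate (arXiv:2612.31494; arXiv:2612.27482). Our bound improves the dimension dependence of all these results when $L\ll d^{1/4}$. Dimension-free bounds are known under other hypotheses, such as a Frobenius-norm Lipschitz condition (Chen et al., 2026a) or bounded data convolved with a Gaussian (Gatmiry et al., 2026).

We do not claim that $d^{1/4}$ is the optimal query complexity. Wainwright (2025) reduces diffusion sampling to well-conditioned log-concave sampling, for which $d^{o(1)}$ *exact* gradient queries suffice (OpenAI, 2026). Our subject is the two-evaluation DDPM step with an inexact score.

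**Second-order DDPM solvers.** Deterministic multistage SDE solvers are not new; see Gonzalez et al. (2023), Wu et al. (2024) and arXiv:2612.41754. The guarantees we know for them are at least linear in $d$, or require more than a Lipschitz estimator.

**Midpoint methods in Langevin sampling.** The closest work in spirit is Chen et al. (2026b), who compare deterministic and randomized midpoint rules for Langevin dynamics. They observe that a random time shared by all coordinates causes a $d^{1/3}$ obstruction, which deterministic rules avoid. Proposition 3(b) adapts their observation. Their setting has a fixed target and exact gradients, whereas ours has a moving target, a possibly rough true score and an inexact drift.

**Techniques.** Bounding discretization error in law instead of pathwise is an established idea (Alfonsi et al., 2014), and Lemma 5 is a Stein-kernel argument in the manner of Ledoux et al. (2015). Lai et al. (2023) used the PDE for the score as a training regularizer. We use Bernstein's classical method for derivative bounds, measured in one of the tensor unfolding norms used by OpenAI (2026). We sum the local errors with the shifted composition rule of Altschuler and Chewi (2024).

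## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. The standard Gaussian law is $\gamma$. The symbols $\lesssim$, $\asymp$, $c$, $C$ involve only absolute constants.

**Denoising diffusions.** The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\pi_0$. Its law $\pi_t$ is that of $e^{-t}X_0+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$ and $Z\sim\gamma$. Set
$$s_t=\nabla\log\pi_t,\qquad b_t=s_t+\mathrm{id}.$$
Tweedie's formula gives $s_t(X_t)=-\mathbb E[Z\mid X_t]/\sigma_t$. Run backward in time, $X$ is a diffusion with drift $-x+2b_t(x)$ and noise coefficient $\sqrt2$ (Haussmann and Pardoux, 1986). We are given estimates $\mathsf s_t$ of $s_t$, and write $\tilde{\mathsf s}_t=\mathsf s_t+\mathrm{id}$. All time indices are forward times.

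**Algorithm.** Given $\tau\in[0,h]$, one step from time $t+h$ down to time $t$ maps $x$ to $x'$ by
$$
\begin{aligned}
x^+&=e^{-\tau}x+2(1-e^{-\tau})\,\tilde{\mathsf s}_{t+h}(x)+\xi^+,\qquad \xi^+=\sqrt{1-e^{-2\tau}}\,Z_1,\\
x'&=e^{-h}x+2(1-e^{-h})\,\tilde{\mathsf s}_{t+h-\tau}(x^+)+e^{\tau-h}\xi^++\sqrt{1-e^{2(\tau-h)}}\,Z_2,
\end{aligned}\tag{MP}
$$
with independent $Z_1,Z_2\sim\gamma$. The sampler starts from $\gamma$ at time $T$ and stops at time $\delta$, with output law $\hat\pi$. DDRaM draws $\tau$ with density proportional to $e^\tau$. The **fixed midpoint sampler** takes $\tau=h/2$.

We use a grid that is uniform in the log noise-to-signal ratio. Let
$$\lambda(t)=\tfrac12\log(e^{2t}-1),\qquad \Lambda=\lambda(T)-\lambda(\delta)\le T+\tfrac12\log\tfrac1{2\delta}.$$
Divide $[\delta,T]$ into $N$ steps of $\lambda$-length $\kappa=\Lambda/N$. Subdivide the step nearest $\delta$ into steps of $\lambda$-lengths $\kappa/2,\kappa/4,\dots,\kappa/2^J,\kappa/2^J$, in the order in which they are taken, where $J=\lceil4\log_2N\rceil$. The sampler makes $2(N+J)$ score evaluations.

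## 3 Results

The assumptions are those of Zhang et al., except that we allow the score error to grow at low noise.

**Assumption 1 (Accuracy).** For some $\varepsilon\in(0,1]$ and all $t\in[\delta/2,T]$, we have $\mathbb E_{\pi_t}|\mathsf s_t-s_t|^2\le\varepsilon^2/\sigma_t^2$.

**Assumption 2 (Second moment).** $\mathbb E|X_0|^2\le\mathtt M_2^2<\infty$.

**Assumption 3 (Lipschitz estimator).** For some $\tilde\beta_0\ge1$ and all $t\in[\delta/2,T]$, the map $\tilde{\mathsf s}_t$ is $\tilde\beta_0/\sigma_t^2$-Lipschitz.

Throughout, $D=d+\mathtt M_2^2+\log(1/\varepsilon)$.

**Theorem 2 (Main result).** *Suppose Assumptions 1–3 hold, with $0<\delta\le1$ and $T\ge2$. If $N\ge C\tilde\beta_0\Lambda$, the fixed midpoint sampler satisfies*
$$\mathsf{KL}(\pi_\delta\,\|\,\hat\pi)\lesssim De^{-2T}+\Lambda\varepsilon^2+\Lambda D\,\Big(\frac{\tilde\beta_0\Lambda}{N}\Big)^4 .$$
*In particular, take $\delta=\varepsilon^2/D$ and $T=2+\frac12\log(D/\varepsilon^2)$, so that $\Lambda\lesssim1+\log(D/\varepsilon)$. Then*
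$$N\asymp\frac{\tilde\beta_0\Lambda D^{1/4}}{\sqrt\varepsilon}\qquad\text{gives}\qquad\mathsf{KL}(\pi_\delta\,\|\,\hat\pi)\lesssim\Lambda\varepsilon^2,\quad W_2^2(\pi_\delta,\pi_0)\lesssim\varepsilon^2 .$$

**Remark.** The term $\Lambda\varepsilon^2$ is what Girsanov's theorem gives for the continuous-time SDE with the same estimator. Discretization thus amplifies the score error by at most an absolute constant.

**Proposition 3 (Lower bounds).** *Let $\pi_0=\mathcal N(\mathbf 1,I_d)$, where $\mathbf 1=(1,\dots,1)$, and use exact scores. Run (MP) on any grid of $N$ steps of lengths $h_k\le1$, from $T\ge2$ to $\delta\le1$.*

*(a) If $\tau_k=h_k/2$, then $\mathsf{KL}(\pi_\delta\,\|\,\hat\pi)\gtrsim d/N^4$.*

*(b) Suppose the $\tau_k$ are independent and $\operatorname{Var}\tau_k\ge\varsigma^2h_k^2$ for some $\varsigma>0$. There is $c_\varsigma>0$ such that $\mathsf{TV}(\pi_\delta,\hat\pi)\ge c_\varsigma$ whenever $N\le c_\varsigma d^{1/3}$.*

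DDRaM satisfies the hypothesis of (b) with an absolute $\varsigma$. The example has $\tilde\beta_0=1$ and $\mathtt M_2^2=2d$, and it uses its nonzero mean. The lower bounds therefore concern the parameter $d+\mathtt M_2^2$ in which both Theorem 2 and the bound of Zhang et al. are stated.

The proofs are in Appendices A and B.

## 4 Technical overview

Consider a step at constant noise level, with $\tilde\beta_0=O(1)$ and $\mathtt M_2^2=O(d)$. Drive the sampler and the reverse SDE by the same Brownian motion, starting from the true marginal. Their endpoints typically differ by $h^{3/2}\sqrt d$. We show that their *laws* differ by only $h^3\sqrt d+h\varepsilon$ in $W_2$.

**A smooth surrogate.** Gaussian mollification cannot supply the derivatives needed for a Taylor expansion, since mollifying at scale $r$ can move the estimator by $r\sqrt d$. Instead we take the estimator at a slightly lower noise level and evolve it by the PDE that the true score satisfies. This preserves accuracy up to a constant and produces four bounded derivatives.

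**Conditioning on the end of the step.** Write the output as $Y+R$, where $Y$ is the endpoint of the true reverse path. Given $Y$, that path is a forward Ornstein–Uhlenbeck process. After the surrogate is substituted, $R$ is a smooth function of $Y$ and independent Gaussian noise. Its conditionally centered part moves the law only at second order, by $(h^{3/2})^2\sqrt d$. Its conditional mean is essentially a midpoint quadrature error.

**Avoiding a factor of $d$.** The quadrature error involves terms such as $\Delta^2g$, for the surrogate $g$, which can individually be of size $d$. They combine into powers of $\Delta+g\cdot\nabla$. Because $g$ is close to the true score, this operator is nearly the conditional expectation of a Gaussian divergence, which costs no dimension factor in $L^2$.

**From $W_2$ to KL.** Each step ends with fresh noise of variance about $h$. A local $W_2$ error $\mathcal E$ therefore costs $\mathcal E^2/h$ in KL at the next step. Summing over $1/h$ steps gives $h^4d+\varepsilon^2$.

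## 5 Conclusion

Under the assumptions for which DDRaM was designed, fixing the midpoint gives the tight rate $\widetilde\Theta(d^{1/4}/\sqrt\varepsilon)$, whereas a random midpoint needs at least order $d^{1/3}$ steps. These are worst-case statements about the SDE sampler, and we have run no experiments. We leave open whether the linear dependence on $\tilde\beta_0$ in the $d^{1/4}$ term can be reduced, and whether a local Lipschitz condition like that of Jiao and Li (2024) suffices.

## Appendix A Deferred proofs

### A.1 Preliminary lemmas

**Lemma 4 (Gaussian divergence).** *Let $M:\mathbb R^d\to\mathbb R^{p\times d}$ be $C^1$ and bounded, with bounded gradient. Write $X_u=e^{-u}X_0+\sigma_uZ$. With the divergence taken row by row,*
$$\big\|\operatorname{div}M(X_u)-M(X_u)Z/\sigma_u\big\|\le\sigma_u^{-1}\|M(X_u)\|+\|\nabla M(X_u)\| .$$

**Proof.** Condition on $X_0$. For each row $M_i$, put $V(z)=M_i(e^{-u}X_0+\sigma_uz)/\sigma_u$. Gaussian integration by parts gives
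$$\mathbb E(\operatorname{div}V-\langle Z,V\rangle)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}[(\nabla V)^2]\le\mathbb E|V|^2+\mathbb E|\nabla V|^2 .$$
Sum over the rows. ∎

**Lemma 5 (Centered noise acts at second order).** *Let $\omega\sim\mathcal N(0,hI_n)$. Let $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ be smooth, and suppose that everywhere*
$$\|\nabla F\|_{\rm op}\le k_0\le\tfrac12,\qquad|\nabla F|\le k_1,\qquad|\nabla^2F|\le k_2 .$$
*Put $\bar F(y)=\mathbb EF(y,\omega)$.*

*(a) If $Y\sim\pi_u$ is independent of $\omega$, then*
$$W_2\big(\operatorname{law}(Y+F(Y,\omega)),\pi_u\big)\le\|\bar F(Y)\|+Chk_0\,(k_1/\sigma_u+k_2).$$

*(b) For every smooth $\psi:\mathbb R^d\to\mathbb R$ and every $y$,*
$$|\mathbb E\psi(y+F(y,\omega))-\psi(y)|\le\sup|\nabla\psi|\,|\bar F(y)|+hk_0k_1\sup|\nabla^2\psi| .$$

**Proof.** Let $\omega_\rho=\rho\omega+\sqrt{1-\rho^2}\,\omega'$, where $\omega'$ is an independent copy of $\omega$. Recall the Gaussian covariance identity
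$$\operatorname{Cov}(f_1(\omega),f_2(\omega))=h\int_0^1\mathbb E\langle\nabla f_1(\omega),\nabla f_2(\omega_\rho)\rangle\,d\rho .$$
Define $\Gamma(y,\omega)=\int_0^1\mathbb E[\nabla_\omega F(y,\omega_\rho)\mid\omega]\,d\rho$. Then $\|\Gamma\|_{\rm op}\le k_0$, $|\Gamma|\le k_1$ and $|\nabla_y\Gamma|\le k_2$. For $\theta\in[0,1]$, put $U_\theta=y+\theta F(y,\omega)$. For a smooth vector field $\varphi$ with bounded gradient, the identity gives
$$\mathbb E_\omega\langle F-\bar F,\varphi(U_\theta)\rangle=h\theta\,\mathbb E_\omega\big\langle\nabla\varphi(U_\theta),\,\Gamma(\nabla_\omega F)^{\mathsf T}\big\rangle.\tag{A.1}$$
Part (b) follows by taking $\varphi=\nabla\psi$ and integrating $\frac d{d\theta}\mathbb E\psi(U_\theta)=\mathbb E\langle F,\nabla\psi(U_\theta)\rangle$.

For (a), set $y=Y$. The laws of $U_\theta$ solve the continuity equation with velocity $\mathbb E[F\mid U_\theta]$. Hence the distance in question is at most $\int_0^1\|\mathbb E[F\mid U_\theta]\|\,d\theta$ (Ambrosio et al., 2008, Theorem 8.3.1).

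Take $\varphi\in C_c^\infty$. Put $\Psi(y,\omega)=\varphi(U_\theta)$ and $H=I+\theta\nabla_yF$, so that $\nabla\varphi(U_\theta)=\nabla_y\Psi\,H^{-1}$ and $\|H^{-1}\|_{\rm op}\le2$. The right side of (A.1) becomes $h\theta\,\mathbb E_\omega\langle\nabla_y\Psi,M\rangle$, where
$$M=\Gamma(\nabla_\omega F)^{\mathsf T}H^{-\mathsf T},\qquad|M|\le2k_0k_1,\qquad|\nabla_yM|\le(4k_0+4k_0^2)\,k_2 .$$
Write $Y=e^{-u}X_0+\sigma_uZ$ and integrate by parts in $Z$. Lemma 4, applied for fixed $\omega$, yields
$$\mathbb E\langle F,\varphi(U_\theta)\rangle\le\big[\|\bar F(Y)\|+Chk_0(k_1/\sigma_u+k_2)\big]\,\|\varphi(U_\theta)\| .$$
Taking the supremum over $\varphi$ bounds $\|\mathbb E[F\mid U_\theta]\|$ as required. ∎

### A.2 A smooth surrogate for the score

In A.2–A.4, fix $t\in[\delta,T)$ and write
$$\sigma=\sigma_t,\qquad L=\tilde\beta_0/\sigma^2,\qquad K=\sqrt D/\sigma,\qquad\ell=1/(64L).$$
We repeatedly use $1\le1/\sigma\le\sqrt L$, $\sqrt d/\sigma\le K$ and $\|X_u\|\le K$. For a vector field $g$, define
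$$[g]_j=\sup_{x}\ \sup_{|\vartheta|=1}\big|\nabla^j\langle\vartheta,g\rangle(x)\big| .$$
In particular, $[g]_1$ is the Lipschitz constant of $g$.

**Lemma 6 (Surrogate).** *There are smooth vector fields $g_u$, for $u\in[t,t+\ell]$, with bounded spatial derivatives of all orders, that solve*
$$\partial_ug=\Delta g+(x+2g)\cdot\nabla g+g\tag{A.2}$$
*and satisfy*
$$[g_u]_j\lesssim L^{(j+1)/2}\ \ (1\le j\le4),\qquad\sup_x|\nabla^jg_u|\lesssim L^{j/2}K\ \ (0\le j\le4),\qquad\|g_u-s_u\|_{L^2(\pi_u)}\lesssim\varepsilon/\sigma .$$

**Proof.** *Initial data.* Let $t_0=t-\ell$. Then $t_0\ge\delta/2$ and $\sigma_{t_0}^2\ge\frac{31}{32}\sigma^2$, so $\mathsf s_{t_0}$ is $4L$-Lipschitz. Let $\Pi$ be the projection onto the centered ball of radius $(\sqrt d+\varrho)/\sigma_{t_0}$, where $\varrho=2\sqrt{\log(1/\varepsilon)}$. By Tweedie's formula, Jensen's inequality and Gaussian concentration,
$$\mathbb E_{\pi_{t_0}}|\Pi s_{t_0}-s_{t_0}|^2\le\sigma_{t_0}^{-2}\,\mathbb E(|Z|-\sqrt d-\varrho)_+^2\le2\varepsilon^2/\sigma_{t_0}^2 .$$
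Since $\Pi$ is a contraction, mollifying $\Pi\mathsf s_{t_0}$ at a sufficiently small scale gives $f\in C_b^\infty$ with
$$|f|\lesssim K,\qquad[f]_1\le4L,\qquad\|f-s_{t_0}\|_{L^2(\pi_{t_0})}\lesssim\varepsilon/\sigma .$$

Let $v(a,x)$ solve the viscous Burgers equation
$$\mathcal Av=0,\qquad\mathcal A=\partial_a-\tfrac12\Delta-v\cdot\nabla,\qquad v(0,\cdot)=f.$$
Picard iteration on Duhamel's formula gives a $C_b^\infty$ solution for a time depending only on $d$ and $\sup|f|$. The maximum principle gives $|v|\le\sup|f|$, so the solution is global. Define
$$g_{t_0+r}(x)=e^r\,v(e^{2r}-1,e^rx),\qquad0\le r\le2\ell .$$
This solves (A.2). The range used is $a\le8\ell$, and times $u\ge t$ correspond to $a\ge2\ell$. Since $e^r\le2$, it suffices to prove the derivative bounds for $v$ on $[2\ell,8\ell]$.

*Derivative bounds.* Replace $v$ by $L^{-1/2}v(a/L,x/\sqrt L)$. We may then take $L=1$ and $a\le1/8$, with $|v|\lesssim K'=K/\sqrt L$. Let $w$ be either $v$ or $\langle\vartheta,v\rangle$ with $|\vartheta|=1$. Differentiating $\mathcal Aw=0$ gives
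$$|\mathcal A\nabla^jw|\le\sum_{i=1}^j\binom ji[v]_i\,|\nabla^{j-i+1}w|,\qquad\mathcal A|\nabla^jw|^2\le-|\nabla^{j+1}w|^2+2|\nabla^jw|\,|\mathcal A\nabla^jw| .\tag{A.3}$$
For the first bound, note that each term of the Leibniz rule contracts the output index of $\nabla^iv$ with an index of $\nabla^{j-i+1}w$. This contraction has operator norm at most $[v]_i$.

Taking $j=1$ and $w=\langle\vartheta,v\rangle$ gives $[v(a)]_1\le4+\int_0^a[v]_1^2$. Hence $[v]_1\le8$ on $[0,1/8]$.

Now let $j\in\{1,2,3\}$, and suppose $[v]_1,\dots,[v]_j\lesssim1$ on $[\alpha,1/8]$. For $w=\langle\vartheta,v\rangle$, put
$$Q=(a-\alpha)|\nabla^{j+1}w|^2+C_1|\nabla^jw|^2 .$$
By (A.3), $|\mathcal A\nabla^jw|\lesssim1$ and $|\mathcal A\nabla^{j+1}w|\lesssim1+|\nabla^{j+1}w|+[v]_{j+1}$. For a large absolute constant $C_1$, the term $-C_1|\nabla^{j+1}w|^2$ in $\mathcal AQ$ absorbs the other multiples of $|\nabla^{j+1}w|^2$. What remains is
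$$\mathcal AQ\lesssim1+(a-\alpha)[v]_{j+1}^2\le1+\sup_{x,\vartheta}Q .$$
The maximum principle and Grönwall's inequality give $Q\lesssim1$. Hence $[v]_{j+1}\lesssim1$ on $[\alpha+1/224,1/8]$. After three such steps, $[v]_1,\dots,[v]_4\lesssim1$.

Next use the same $Q$ with $w=v$, for $j=0,1,2,3$ in turn. Suppose $|\nabla^iv|\lesssim K'$ for $i\le j$ on $[\alpha,1/8]$. Then (A.3) gives $\mathcal AQ\lesssim K'^2$, so $|\nabla^{j+1}v|\lesssim K'$ on $[\alpha+1/224,1/8]$. The seven steps use total time $1/32$, which is $2\ell$ in these units. Undoing the scaling proves both families of bounds.

*Accuracy.* Put $\mathsf e_u=s_u-g_u$. The reverse drift is $x+2s_u$. By Itô's formula and (A.2), the drift of $g_u(X_u)$ in reverse time is $-g_u+2\nabla g_u\,\mathsf e_u$. The true score satisfies $s_u(X_u)=e^{u-t_0}\mathbb E[s_{t_0}(X_{t_0})\mid X_u]$. Subtracting the two representations gives
$$\mathsf e_u(X_u)=e^{u-t_0}\mathbb E[\mathsf e_{t_0}(X_{t_0})\mid X_u]+2\int_{t_0}^ue^{u-r}\,\mathbb E[(\nabla g_r\,\mathsf e_r)(X_r)\mid X_u]\,dr .$$
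We have $[g_r]_1\lesssim L$ on the whole window, whose length is $2\ell\lesssim1/L$. Grönwall's inequality now gives $\|\mathsf e_u(X_u)\|\lesssim\varepsilon/\sigma$. ∎

Let $G_u=g_u+\mathrm{id}$ be the surrogate for $b_u$. Let $\mathcal G=\partial_u+\Delta-x\cdot\nabla$ be the space-time generator of the forward process.

**Lemma 7 (Time regularity).** *For $u\in[t,t+\ell]$,*
$$\|\mathcal GG\|_{L^2(\pi_u)}\lesssim LK,\qquad\|\mathcal G^2G\|_{L^2(\pi_u)}\lesssim L^2K .$$

**Proof.** All $L^2$ norms are under $\pi_u$. Put $\mathcal L=\Delta+g\cdot\nabla$. Equation (A.2) and the product rule give
$$\mathcal Gx=-x,\qquad\mathcal Gg=g+2\mathcal Lg,$$
$$\mathcal G\mathcal Lg=3\mathcal Lg+2\mathcal L^2g+2\nabla g\,\mathcal Lg+2\sum_{j,k}(\partial_kg_j)\,\partial_j\partial_kg .$$
The last sum has norm at most $[g]_2|\nabla g|\lesssim L^2K$. It therefore suffices to prove $\|\mathcal Lg\|\lesssim LK$ and $\|\mathcal L^2g\|\lesssim L^2K$.

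For a tensor field $f\in C_b^2$, Tweedie's formula gives
$$\mathcal Lf=\mathbb E[\Delta f-Z\cdot\nabla f/\sigma_u\mid X_u]-\mathsf e_u\cdot\nabla f .$$
Apply Lemma 4 with $M=\nabla f$, and use $\|\mathsf e_u\|\lesssim1/\sigma$. Viewing $\nabla f$ as a matrix acting on its derivative index, we obtain
$$\|\mathcal Lf\|\lesssim\sigma^{-1}\|\nabla f\|+\|\nabla^2f\|+\sigma^{-1}\sup_x\|\nabla f\|_{\rm op}.\tag{A.4}$$
Take $f=\nabla^jg$ and bound the operator norm by the Euclidean norm. This gives
$$\|\mathcal L\nabla^jg\|\lesssim L^{1+j/2}K,\qquad j=0,1,2 .$$

Now take $f=\mathcal Lg$. We have $\nabla f=\mathcal L\nabla g+(\nabla g)^2$. Also, $\nabla^2f-\mathcal L\nabla^2g$ is a sum of three terms, each of norm at most $[g]_1|\nabla^2g|$. Hence $\|\nabla f\|\lesssim L^{3/2}K$ and $\|\nabla^2f\|\lesssim L^2K$. Finally, pointwise,
$$\|\nabla f\|_{\rm op}\le\sqrt d\,[g]_3+|g|\,[g]_2+[g]_1^2\lesssim\sqrt d\,L^2+L^{3/2}K .$$
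Dividing this by $\sigma$ gives $O(L^2K)$. Thus (A.4) yields $\|\mathcal L^2g\|\lesssim L^2K$. ∎

### A.3 Local error analysis

Let $P$ be the fixed midpoint kernel from time $t+h\le T$ to time $t$. Assume $hL\le c$ for a small absolute constant $c\le1/64$.

**Lemma 8 (Local error in law).**
$$W_2(\pi_{t+h}P,\pi_t)\lesssim h\varepsilon/\sigma+h^3L^2K .$$

**Proof.** Write $m=h/2$ and $Y_r=X_{t+r}$. In this proof we index $G,b,\tilde{\mathsf s}$ by $r\in[0,h]$ in place of $t+r$. The reverse SDE reads
$$Y_r=e^{r-h}Y_h+2\int_r^he^{r-r'}b_{r'}(Y_{r'})\,dr'+\xi_r .\tag{A.5}$$
The pair $(\xi_m,\xi_0)$ is independent of $Y_h$ and has the law of the total noise in the two lines of (MP). Run (MP) from $Y_h$ with this noise. Its predictor is $Y_m+R^+$ and its output is $Y_0+R$, where
$$R^+=2\int_m^he^{m-r}[\tilde{\mathsf s}_h(Y_h)-b_r(Y_r)]\,dr,\qquad R=2\int_0^he^{-r}[\tilde{\mathsf s}_m(Y_m+R^+)-b_r(Y_r)]\,dr .$$
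Define their surrogate versions
$$F^+=2\int_m^he^{m-r}[G_h(Y_h)-G_r(Y_r)]\,dr,\qquad F=2\int_0^he^{-r}[G_m(Y_m+F^+)-G_r(Y_r)]\,dr .$$

*Step 1: Lemma 5 applies to $F^+$ and $F$.* For $r_0\in\{0,m\}$, expand the forward Brownian motion on $[r_0,h]$ in an orthonormal basis:
$$Y_r=e^{r_0-r}Y_{r_0}+\sum_{i\ge1}a_i(r)\,\omega_i,\qquad\sum_ia_i(r)^2\le2 .$$
The $\omega_i\sim\mathcal N(0,hI_d)$ are independent of each other and of the path up to $r_0$. If the sum is truncated, $Y_r$ is a linear function of $(Y_{r_0},\omega)$ with operator norm at most $\sqrt3$. By Lemma 6,
$$\|\nabla G\|_{\rm op}\lesssim L,\qquad|\nabla G|\lesssim\sqrt L\,K,\qquad|\nabla^2G|\lesssim LK .$$
So $F^+$ satisfies the hypotheses of Lemma 5, for either value of $r_0$, with
$$k_0\asymp hL,\qquad k_1\asymp h\sqrt L\,K,\qquad k_2\asymp hLK .$$
The same holds for $F$ with $r_0=0$. Indeed, the inner map $Y_m+F^+$ has Jacobian of operator norm $O(1)$. Its second derivative adds only $O(L\cdot hLK)=O(LK)$ to the second derivative of the composition.

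These constants do not depend on the truncation. The truncated functionals converge in $L^2$, conditionally on $Y_{r_0}$, because $G$ is Lipschitz. Hence Lemma 5 holds for $F^+$ and $F$ themselves. In both cases the second term in Lemma 5(a) is $O(h^3L^2K)$.

*Step 2: the predictor.* Dynkin's formula and Lemma 7 give $\|\mathbb E[F^+\mid Y_m]\|\lesssim h^2LK$. By Lemma 5(a),
$$W_2\big(\operatorname{law}(Y_m+F^+),\pi_{t+m}\big)\lesssim h^2LK .$$
The field $\tilde{\mathsf s}_m-G_m$ is $O(L)$-Lipschitz and has $L^2(\pi_{t+m})$ norm $O(\varepsilon/\sigma)$. Using an optimal coupling for the last display, we get
$$\|(\tilde{\mathsf s}_m-G_m)(Y_m+F^+)\|\lesssim\varepsilon/\sigma+h^2L^2K .$$
Assumption 1 and Lemma 6 also give $\|R^+-F^+\|\lesssim h\varepsilon/\sigma$. Since $\tilde{\mathsf s}_m$ is $L$-Lipschitz, it follows that
$$\|R-F\|\lesssim h\varepsilon/\sigma+h^3L^2K .\tag{A.6}$$

*Step 3: the conditional mean of $F$.* Let $\phi(r)=\mathbb E[G_r(Y_r)\mid Y_0]$. Then
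$$\mathbb E[F\mid Y_0]=2\int_0^he^{-r}[\phi(m)-\phi(r)]\,dr+2(1-e^{-h})\,\mathbb E[G_m(Y_m+F^+)-G_m(Y_m)\mid Y_0].$$
Dynkin's formula and Lemma 7 give $\|\phi'\|\lesssim LK$ and $\|\phi''\|\lesssim L^2K$. Because $m=h/2$,
$$\Big|\int_0^he^{-r}(r-m)\,dr\Big|\le h^3 .$$
Taylor expansion about $m$ therefore bounds the first term by $O(h^3L^2K)$ in $L^2$.

For the second term, first condition on $(Y_0,Y_m)$. Apply Lemma 5(b) to $\psi=\langle\vartheta,G_m\rangle$ for every unit vector $\vartheta$, using $[g]_2\lesssim L^{3/2}$. This gives
$$\big|\mathbb E[G_m(Y_m+F^+)-G_m(Y_m)\mid Y_0,Y_m]\big|\lesssim L\,|\mathbb E[F^+\mid Y_m]|+h^3L^3K .$$
The right side has $L^2$ norm $O(h^2L^2K)$. Altogether, $\|\mathbb E[F\mid Y_0]\|\lesssim h^3L^2K$.

Lemma 5(a) now gives $W_2(\operatorname{law}(Y_0+F),\pi_t)\lesssim h^3L^2K$. Combining this with (A.6) proves the lemma. ∎

### A.4 Regularity of the kernel

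Let $P^\star$ be the true reverse kernel from time $t+h$ to time $t$.

**Lemma 9.** *(a) For all $x,y$, we have $\mathsf{KL}(\delta_xP\,\|\,\delta_yP)\lesssim|x-y|^2/h$.*

*(b) For any coupling $(Y_h,U)$ with $Y_h\sim\pi_{t+h}$,*
$$\mathbb E\,\mathsf{KL}(\delta_{Y_h}P^\star\,\|\,\delta_UP)\lesssim\|U-Y_h\|^2/h+hK^2 .$$

**Proof.** We keep the indexing of the previous proof. Given $\xi^+$, the output of (MP) from $x$ is Gaussian with covariance $(1-e^{-h})I_d$ and mean
$$\mathsf m(x)=e^{-h}x+2(1-e^{-h})\,\tilde{\mathsf s}_m(x^+)+e^{-m}\xi^+ .$$
This mean is $O(1)$-Lipschitz in $x$. Part (a) follows from joint convexity of KL.

For (b), run the reverse SDE from $Y_h$ and the sampler from $U$ with the same fresh Brownian motion. Condition on $U$, $Y_h$ and the first half of the step. The sampler's conditional law is the time-$m$ law of the diffusion started at $Y_m$ with drift $-x+2q$ and noise coefficient $\sqrt2$, where
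$$q=\frac{\mathsf m(U)-e^{-m}Y_m}{2(1-e^{-m})} .$$
By convexity and Girsanov's theorem, the quantity in (b) is at most $\int_0^m\mathbb E|b_r(Y_r)-q|^2\,dr$.

By (A.5), the numerator of $q$ equals
$$e^{-h}(U-Y_h)+2(1-e^{-h})\,\tilde{\mathsf s}_m(U^+)-2\int_m^he^{-r}b_r(Y_r)\,dr .$$
Tweedie's formula and Assumption 1 give $\|b_r(Y_r)\|+\|\tilde{\mathsf s}_r(Y_r)\|\lesssim K$. Consequently $\|U^+-Y_m\|\lesssim\|U-Y_h\|+hK$. Assumption 3 then gives $\|q\|\lesssim\|U-Y_h\|/h+K$, which proves (b). ∎

### A.5 Proof of Theorem 2

We use the shifted composition rule (Altschuler and Chewi, 2024). For kernels $P,P'$, a law $\nu$, and any coupling $(V,U)$ of laws $\mu,\mu'$,
$$\mathsf{KL}(\mu P'\,\|\,\nu P)\le\mathsf{KL}(\mu'\,\|\,\nu)+\mathbb E\,\mathsf{KL}(\delta_VP'\,\|\,\delta_UP).\tag{A.7}$$
To see this, note that the kernel $u\mapsto\mathbb E[\delta_VP'\mid U=u]$ maps $\mu'$ to $\mu P'$, and apply the chain rule and convexity.

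Let $T=u_0>\dots>u_n=\delta$ be the grid, with $n=N+J$. Write $h_k$, $\kappa_k$ and $P_k$ for the length, $\lambda$-length and kernel of step $k$. Put $\eta=\tilde\beta_0\Lambda/N$.

We have $\lambda'=\sigma_t^{-2}$ and $0\le d\log\sigma_t^2/d\lambda\le2$. Therefore $h_k\asymp\kappa_k\sigma_{u_k}^2$ and $h_{k+1}\gtrsim h_k$. On every step $h_kL\lesssim\eta$, and $\eta\le1/C$ is small, so Lemmas 8 and 9 apply.

Define
$$\nu_k=\pi_{u_{k-1}}P_k,\qquad\hat\pi_k=\gamma P_1\cdots P_k,\qquad\mathcal E_k=W_2(\nu_k,\pi_{u_k}).$$
Lemma 8 gives, for $k<n$,
$$\mathcal E_k^2/h_{k+1}\lesssim\kappa_k\,(\varepsilon^2+\eta^4D).\tag{A.8}$$

By data processing and convexity, $\mathsf{KL}(\nu_1\|\hat\pi_1)\le\mathsf{KL}(\pi_T\|\gamma)\lesssim De^{-2T}$. For $k\le n-2$, apply (A.7) with $P'=P=P_{k+1}$ and an optimal coupling of $\pi_{u_k}$ and $\nu_k$. Lemma 9(a) gives
$$\mathsf{KL}(\nu_{k+1}\|\hat\pi_{k+1})\le\mathsf{KL}(\nu_k\|\hat\pi_k)+C\mathcal E_k^2/h_{k+1}.$$
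On the last step, take $P'=P^\star$ and use Lemma 9(b):
$$\mathsf{KL}(\pi_\delta\|\hat\pi)\le\mathsf{KL}(\nu_{n-1}\|\hat\pi_{n-1})+C\mathcal E_{n-1}^2/h_n+C\kappa_nD .$$
Since $\Lambda\ge T-\delta\ge1$, we have $\eta\ge1/N$, and so $\kappa_n\le\Lambda N^{-5}\le\Lambda\eta^4$. Summing (A.8) and using $\sum_k\kappa_k=\Lambda$ proves the first claim.

The second claim follows by substitution, together with $W_2^2(\pi_\delta,\pi_0)\le\delta^2\mathtt M_2^2+2\delta d$. ∎

## Appendix B Proof of Proposition 3

Here $\pi_t=\mathcal N(e^{-t}\mathbf 1,I_d)$, and $\tilde{\mathsf s}_t=e^{-t}\mathbf 1$ is constant in space. Let $T=u_0>\dots>u_N=\delta$ be the grid. Given the midpoints, the output has law $\mathcal N(A\mathbf 1,I_d)$, where
$$A=\sum_kA_k,\qquad A_k=w_ke^{\tau_k-h_k},\qquad w_k=2e^{\delta-2u_k}(1-e^{-h_k}).$$
The steps with $u_k\le2$ cover $[1,2]$. By Hölder's inequality,
$$\sum_{k:\,u_k\le2}h_k^p\ge N^{1-p}\qquad(p\ge1).\tag{B.1}$$

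**(a)** Telescoping gives $e^{-\delta}=e^{\delta-2T}+\sum_ke^{\delta-2u_k}(1-e^{-2h_k})$. With $\tau_k=h_k/2$, it follows that
$$e^{-\delta}-A=e^{\delta-2T}+\sum_ke^{\delta-2u_k}(1-e^{-h_k})(1-e^{-h_k/2})^2\gtrsim N^{-2},$$
where the last step uses (B.1). Hence $\mathsf{KL}(\pi_\delta\|\hat\pi)=\frac d2(e^{-\delta}-A)^2\gtrsim d/N^4$.

**(b)** The map $\tau\mapsto e^{\tau-h_k}$ has derivative in $[1/e,1]$ on $[0,h_k]$. Therefore
$$\operatorname{Var}A_k\gtrsim\varsigma^2w_k^2h_k^2,\qquad|A_k-\mathbb EA_k|\le w_kh_k .$$
By independence and (B.1), the variance $V=\operatorname{Var}A$ satisfies $V\gtrsim\varsigma^2N^{-3}$. The same two bounds give $\mathbb E(A-\mathbb EA)^4\lesssim\varsigma^{-2}V^2$.

Put $S=A-e^{-\delta}$. Then $\mathbb ES^2\ge V$ and $\mathbb ES^4\lesssim\varsigma^{-2}(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P(|S|\ge\sqrt V/2)\ge p:=c\varsigma^2 .$$

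Let $\zeta$ be a standard normal variable, and choose $r=r(\varsigma)$ with $\mathbb P(|\zeta|\ge r)\le p/4$. If $N\le c_\varsigma d^{1/3}$ with $c_\varsigma$ small enough, then $\sqrt{dV}\ge4r$.

Consider the statistic $\langle x-e^{-\delta}\mathbf 1,\mathbf 1\rangle/\sqrt d$. Under $\pi_\delta$ it is distributed as $\zeta$. Under $\hat\pi$ it is distributed as $\sqrt d\,S+\zeta$, with $\zeta$ independent of $S$. Its absolute value exceeds $r$ with probability at most $p/4$ under $\pi_\delta$, and with probability at least $3p/4$ under $\hat\pi$. Hence $\mathsf{TV}(\pi_\delta,\hat\pi)\ge p/2$. ∎
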